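# Canonical Testing of Symmetric Properties Beyond Weak Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** P. Valiant showed that one tester is optimal, up to a factor $2^{O(\sqrt{\log n})}$ in the number of samples, for all symmetric properties of distributions on $[n]$ that are continuous in the $L_1$ norm. We weaken the hypothesis and reduce the loss. Our tester needs only that the property be stable when each frequency is multiplied by a factor between $e^{-\delta}$ and $e^{\delta}$. This admits the Rényi entropies, min-entropy and support size. For one distribution the loss is $O(1/\delta)$, independent of $n$. For $d\ge2$ distributions, $k$ samples and constant $\delta$, it is $O(\log^{d-1}k\,\log\log k)$. This guarantee holds in a local form, for which we prove a lower bound of $\Omega(\log^{d-1}k)$. The same tester has constant loss for every symmetric property of $d$ distributions, continuous or not, given a constant $L_1$ margin around the no-instances alone.

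## 1 Introduction

Some theorems in property testing speak about a whole class of properties at once. For dense graphs, Goldreich and Trevisan [9] showed that any tester can be replaced by one that inspects a random induced subgraph. For distributions, the corresponding result is the Canonical Testing Theorem of P. Valiant [19].

**Symmetry and Continuity.** Valiant considers properties that are *symmetric*, meaning invariant under renaming the domain $[n]$, and *$(\epsilon,\delta)$-weakly-continuous*, meaning that an $L_1$ change of $\delta$ moves the value by at most $\epsilon$. His tester estimates the large frequencies and disregards the small ones. If it fails with $k$ samples, then for constant $\delta$ every tester fails with $k/2^{O(\sqrt{\log n})}$ samples, once the thresholds are moved by $O(\epsilon)$. We call the ratio of the two sample sizes the *loss*.

Weak continuity excludes many natural problems. Moving mass $\delta$ onto one element of the uniform distribution lowers its collision entropy from $\log n$ to at most $2\log(1/\delta)$. Valiant also observes that his tester is polynomially suboptimal for deciding whether two distributions are equal, and he leaves open what happens under weaker continuity [19, Section 3]. We therefore ask:

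> *How little continuity does a canonical tester need, and how small can its loss be?*

**Earlier Work.** Constant loss is known for *additive* properties $\sum_i f(p(i))$ that satisfy a Lipschitz condition. G. and P. Valiant [18] obtain it with an estimator tailored to $f$. Hao and Orlitsky [12] obtain it with a single estimator, profile maximum likelihood (PML). By separate arguments they analyze PML for Rényi entropies and, up to logarithmic factors, for uniformity testing.

For arbitrary symmetric properties, Acharya, Das, Orlitsky and Suresh [1] showed that PML competes with any $k$-sample estimator, at the price of multiplying its failure probability by $e^{3\sqrt k}$. Han and Shiragur [11] reduced the exponent to $k^{1/3+o(1)}$. Against a competitor with constant error probability, these general results give a polynomial loss. Sharp sample bounds for Rényi entropies and min-entropy were obtained recently by methods specific to those properties [2, 20].

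### 1.1 Our Results

We state the results informally here and precisely in Section 7. The number $d$ of distributions is fixed; Valiant treats $d\le2$. Put
$$L=\begin{cases}1/\delta & d=1,\\[2pt] \left(\frac1\delta+\log\log k\right)\left(\frac{\log k}{\delta}\right)^{d-1} & d\ge2.\end{cases}$$

**Theorem 1.** *One tester has loss $O(L)$ for all symmetric properties that change little when each frequency is multiplied by a factor in $[e^{-\delta},e^{\delta}]$.*

This class contains every weakly-continuous property. The theorem holds in a *local* form: the competing tester may be told a yes-instance and a no-instance in advance, and need only tell apart their relabeled perturbations.

**Theorem 2.** *For $k\ge\mathrm{poly}(1/\delta)$, the same tester has loss $O(1/\delta^2)$ for all symmetric properties, provided the competing tester must also reject everything within $L_1$ distance $\delta$ of a no-instance.*

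For constant $\delta$, this makes the loss constant in Valiant's original setting. Since it asks nothing of the yes-instances, it also covers the standard problem "in the property or far from it", including equality of two distributions.

**Theorem 3.** *For $d\ge2$, no tester achieves the local form of Theorem 1 with loss $o(\log^{d-1}k)$.*

For constant $\delta$, the best local loss is thus constant for one distribution and logarithmic for two, up to a factor $\log\log k$. We do not close that gap, and we do not determine the best dependence on $\delta$. As in [19], we count samples and make no claim about running time.

### 1.2 Our Techniques

Our properties can depend on very small frequencies, so the tester cannot disregard them. It instead learns the probability law of the collision statistics, or *fingerprint*, of a smaller sample.

**Blurring.** Subsampling is a standard way to estimate the law of a statistic [15]. Here it fails, because each heavy element passes some of its sampling noise to the subsample and these errors accumulate. We give each element its own random retention rate. For one distribution, the *Blurring Theorem* shows that the errors then form a convergent series.

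The proof uses a *Swap Lemma*, which bounds what an unordered collection of independent variables reveals about one of them. The closest result we know is that of Han and Niles-Weed [10, Theorem 1.6]. It assumes a family of bounded $\chi^2$ diameter, which ours is not. Our use of antisymmetric functions is borrowed from Stein's method of exchangeable pairs [17].

**Decoupling.** Valiant's Wishful Thinking Theorem uses a result of Roos [16] to approximate a fingerprint by independent Poisson variables when all frequencies are small. We apply Roos's result to the elements missed by a pilot sample. Their fingerprint is nearly Poisson, and nearly independent of the rest, with no bound on the frequencies. This lets us graft the heavy part of a yes-instance onto a no-instance while leaving the yes-instance untouched. Classifying elements by a pilot sample is a familiar device [21], as is fitting a distribution to the observed fingerprint [7, 18].

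**Roadmap.** Sections 2 and 3 give the definitions and the tester. Section 4 reduces arbitrary testers to functions of the fingerprint. Sections 5 and 6 develop blurring and decoupling, and Section 7 proves the three theorems. The longer calculations are in the appendix.

## 2 Definitions

Logarithms are natural, $|\cdot|$ is the $L_1$ norm on vectors and arrays, $0<\delta\le1$, and $k\ge16$. Implied constants depend only on $d$.

**Definition 1.** An *array* $w$ assigns a vector $w(i)=(w_1(i),\dots,w_d(i))\in\mathbb R_{\ge0}^d$ to each $i\in[n]$. It is a *tuple* if every $w_j$ is a probability distribution. It is *admissible* if every $w_j$ has total mass at least $\frac12$. Its *normalization* is then the tuple obtained by rescaling each $w_j$.

**Definition 2.** A set of tuples, or a real function on tuples, is *symmetric* if it is invariant under permutations of $[n]$. A tester *separates* $\mathcal A$ from $\mathcal B$ with $s$ samples if, given $s$ samples from each of the $d$ distributions, it accepts each member of $\mathcal A$ and rejects each member of $\mathcal B$ with probability at least $\frac23$.

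**Definition 3.** Tuples $p,q$ are *relatively $\delta$-close* if $e^{-\delta}p_j(i)\le q_j(i)\le e^{\delta}p_j(i)$ for all $i,j$. We write $N_\delta(p)$ for the set of tuples relatively $\delta$-close to some relabeling of $p$. A property $\pi$ is *$(\epsilon,\delta)$-relatively-continuous* if $|\pi(p)-\pi(q)|\le\epsilon$ whenever $p,q$ are relatively $\delta$-close.

Relatively $\delta$-close tuples satisfy $|p-q|\le d\delta$. Hence every $(\epsilon,\delta)$-weakly-continuous property is $(\epsilon,\delta/d)$-relatively-continuous.

**Definition 4.** A *Poisson $\kappa$-sample* of $w$ is an array of independent counts $X_{ij}\sim\mathrm{Poi}(\kappa w_j(i))$. Its *fingerprint* records, for each nonzero $a\in\mathbb N^d$, the number of $i$ with $X_i=a$. The law of this fingerprint is $D_w^\kappa$. We use the same notation when $w$ is any finite list of vectors, and write $\mathrm{poi}(a;\lambda)=\prod_je^{-\lambda_j}\lambda_j^{a_j}/a_j!$.

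For laws $P,Q$, let $\mathrm{TV}(P,Q)$ be the total variation distance and let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard bounds $\mathrm{TV}\le h$ and $h^2\le\chi^2$. For vectors of independent Poisson variables,
$$\mathrm{TV}(\mathrm{Poi}(m),\mathrm{Poi}(m'))\le\|\sqrt m-\sqrt{m'}\|_2.\tag{1}$$
Also, a nonnegative random variable $M$ with mean $m>0$ satisfies
$$\mathbb E(\sqrt M-\sqrt m)^2\le \mathrm{Var}(M)/m.\tag{2}$$

## 3 The Canonical Tester

Let $\sigma>0$ be a sufficiently small constant depending only on $d$. Within proofs, implied constants do not depend on $\sigma$. Set
$$\theta=\sigma/L,\qquad t=\sigma^3\delta^2k,\qquad \tau=(1-\sigma)t,\qquad r=2d+2.$$
For $x\in\mathbb R^d_{\ge0}$, let $\mu(x)=1-e^{-\tau|x|}$ and $\varphi(x)=\mu(x)x$. Let $f_p(a)=\sum_i\mathrm{poi}(a;tp(i))$, the expected fingerprint of a Poisson $t$-sample of $p$.

**Definition 5.** A *blurred subsample* of an array of counts $y$ is drawn as follows. Independently for each $(i,j)$, draw $V\in[0,1]$ with density proportional to $v^r(1-v)^r$ and set $u_{ij}=\theta(1-\delta V/2)$. Then keep each of the $y_{ij}$ samples with probability $u_{ij}$. Let $Q_y$ be the law of the resulting fingerprint. Let $\bar Q_p=\mathbb E\,Q_Y$, where $Y$ is a Poisson $k$-sample of $p$.

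**Definition 6 (Canonical Tester).** Draw a Poisson $k$-sample $Y$ of the unknown tuple $q$. By discarding samples at random, obtain from it a Poisson $t$-sample, with fingerprint $F$, and a Poisson $\tau$-sample, containing $Z$ distinct elements. A tuple $p$ is a *candidate* if it meets these constraints:

1. $\mathrm{TV}(Q_Y,\bar Q_p)\le\frac1{10}$.
2. $\sum_{a\ne0}\sigma^{|a|}\big(\sqrt{F(a)}-\sqrt{f_p(a)}\big)^2\le200d\sigma$.
3. $\sum_i|\varphi(p(i))-\varphi(Y_i/k)|\le\sigma\delta$.
4. With probability at least $\frac1{100}$, a Poisson $\tau$-sample of $p$ contains at most $Z$ distinct elements.

Accept if and only if some candidate is a yes-instance.

Call a run *good* if $q$ is a candidate and, in addition, a fresh Poisson $\tau$-sample of $q$ contains at least $Z$ distinct elements with probability at least $\frac1{100}$.

**Lemma 1.** *For every $q$, the run is good with probability at least $0.95$.*

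The proof is in the appendix. Its main ingredient is Theorem 4 below.

**Discussion.** The candidates do not depend on the property. Our guarantees hold on every good run, so they hold for all properties simultaneously, even for one chosen after seeing the data. Theorem 1 uses only Constraint 1, and Theorem 2 uses only the other three. The Poisson sample can be extracted from a fixed number $O(k)$ of samples, except with probability $0.01$.

## 4 Step 0: From Testers to Fingerprints

The following is the standard reduction of [3, 19], stated so that it applies to unnormalized arrays. It is proved in the appendix.

**Lemma 2.** *For each $\gamma>0$ there is $c_\gamma>0$ with the following property. Suppose nonempty symmetric sets $\mathcal A,\mathcal B$ can be separated with at most $c_\gamma\kappa$ samples. Then there is a function $T$ from fingerprints to $[0,1]$ such that, for every admissible $w$, the mean of $T$ under $D_w^\kappa$ is at least $1-\gamma$ if the normalization of $w$ lies in $\mathcal A$, and at most $\gamma$ if it lies in $\mathcal B$.*

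## 5 Step 1: The Blurring Theorem

**Theorem 4 (Blurring).** *For every $\theta\in(0,\frac12]$ and every tuple $q$, a Poisson $k$-sample $Y$ of $q$ satisfies*
$$\mathbb E\,\mathrm{TV}(Q_Y,\bar Q_q)^2=O\!\left(\theta\Big(\log\frac1\theta+\frac1\delta\Big)\Big(\frac{\log k}{\delta}\Big)^{d-1}\right).$$
*For $\theta=\sigma/L$ this is $O(\sigma\log\frac1\sigma)$.*

We will sum the effects on $Q_Y$ of deleting single samples. If $M$ elements behave alike, the fingerprint hides which of them was changed, and the squared effect drops by a factor $M$. Each group of similar elements then contributes only as much as one element would. The next lemma makes this precise, and allows the meaning of "alike" to depend on the outcome.

**Lemma 3 (Swap Lemma).** *Let $X_1,\dots,X_n$ be independent with finitely supported laws $P_1,\dots,P_n$, and let $G$ be the multiset of their values. Fix $0<\beta\le1$. For $a,a'$ in the support of $P_1$, let*
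$$M(a,a')=\#\{l:\ P_l(a)\ge\beta P_1(a)\text{ and }P_l(a')\ge\beta P_1(a')\}\ \ge1.$$
*If $\mathbb E\,g(X_1)=0$ and $A,A'$ are independent with law $P_1$, then*
$$\mathbb E\big[\mathbb E[g(X_1)\mid G]^2\big]\le\frac1\beta\,\mathbb E\,\frac{(g(A)-g(A'))^2}{M(A,A')}.$$

*Proof.* Let $\psi_l(a,a')=(g(a)-g(a'))/M(a,a')$ if $a,a'$ are in the support of $P_1$ and $l$ is counted in $M(a,a')$. Otherwise let $\psi_l(a,a')=0$. Each $\psi_l$ is antisymmetric. The functions $z_l(a)=\mathbb E\,\psi_l(a,A')$ sum to $g$ on the support of $P_1$.

For $l\ge2$ put
$$U_l=\psi_l(X_1,X_l)\,\frac{P_1(X_l)}{P_l(X_l)}.$$
Then $\mathbb E[U_l\mid X_1]=z_l(X_1)$ and $\mathbb E\,U_l^2\le\beta^{-1}\mathbb E\,\psi_l(A,A')^2$. Let $G'$ be the multiset of the variables other than $X_1,X_l$. For any function $f$, antisymmetry gives
$$\mathbb E[U_lf(G)]=\sum_{a,a'}P_1(a)P_1(a')\,\psi_l(a,a')\,\mathbb E f(G'\cup\{a,a'\})=0.$$
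So $\mathbb E[U_l\mid G]=0$. Hence $g(X_1)$ has the same conditional expectation given $G$ as
$$g(X_1)-\sum_{l\ge2}U_l=z_1(X_1)-\sum_{l\ge2}\big(U_l-z_l(X_1)\big).$$
Given $X_1$, the terms of the last sum are independent and centered. The second moment of this variable is therefore at most $\beta^{-1}\sum_l\mathbb E\,\psi_l(A,A')^2$, which is the claimed bound. Conditioning on $G$ can only reduce it. □

Blurring turns a count $b$ into a count with law $K_b=\mathbb E_u\mathrm{Bin}(b,u)$. For $b\ge1$ and $0\le a\le b$ define
$$g_b(a)=\frac{K_{b-1}(a)}{K_b(a)}-1,\qquad v_b=\min\Big\{\theta,\frac1{\delta^2b}\Big\},\qquad \Delta_b=\frac1b\min\Big\{\frac1\delta,\,1+\sqrt{\theta b}\Big\}.$$
Place each count $b\ge0$ at the *position* $x(b)=\Delta_1+\dots+\Delta_b$. Say that $a$ is *$R$-bad for $b$* if $K_{b'}(a)<K_b(a)/2$ for some $b'$ with $|x(b')-x(b)|\le R$. The next two lemmas are proved in the appendix.

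**Lemma 4.** *Let $A\sim K_b$ and $0<R\le1$. Then $A$ is $R$-bad for $b$ with probability $O(R^r)$. If $b\ge1$, then also*
$$b\,\mathbb E\,g_b(A)^2=O(v_b),\qquad b\,\mathbb E\big[g_b(A)^2;\ A\text{ is }R\text{-bad for }b\big]=O(v_bR^{d+1}).$$

**Lemma 5.** *The sum $\Lambda=\sum_{z=0}^\infty\sup\{v_b: b\ge1,\ x(b)\ge z\}$ is $O\big(\theta(\log\frac1\theta+\frac1\delta)\big)$.*

*Proof of Theorem 4.* The Poisson Poincaré inequality [4] states that for $N\sim\mathrm{Poi}(\lambda)$ and bounded $f$,
$$\mathrm{Var}f(N)\le\lambda\,\mathbb E(f(N+1)-f(N))^2=\mathbb E\big[N(f(N)-f(N-1))^2\big].$$
It extends to independent coordinates by the Efron–Stein inequality [6]. Apply it to each entry of the vector $\sqrt{Q_Y}$. With $Y'$ an independent copy of $Y$, convexity gives
$$\mathbb E\,\mathrm{TV}(Q_Y,\bar Q_q)^2\le\mathbb E\,h(Q_Y,Q_{Y'})^2\le2\,\mathbb E\sum_{i,j}Y_{ij}\,h(Q_Y,Q_{Y-e_{ij}})^2.\tag{3}$$

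Fix an array of counts $y$ and a coordinate $j$. Place element $i$ at the point $(x(y_{i1}),\dots,x(y_{id}))$. For $\ell\ge0$, let $n_\ell(i)$ be the number of elements in the dyadic cube of side $2^{-\ell}$ that contains $i$.

*One term.* Fix $i$ with $b=y_{ij}\ge1$. The blurred count vectors $X_l$ are independent, with laws $P_l=K_{y_{l1}}\otimes\dots\otimes K_{y_{ld}}$. Deleting one sample at $(i,j)$ multiplies their joint law by $1+g_b(X_{ij})$. The fingerprint is equivalent to the multiset $G$ of the $X_l$, whose law is multiplied by $1+\mathbb E[g_b(X_{ij})\mid G]$. By $h^2\le\chi^2$ and the Swap Lemma with $\beta=2^{-d}$,
$$h(Q_y,Q_{y-e_{ij}})^2\le2^d\,\mathbb E\,\frac{(g_b(A_j)-g_b(A'_j))^2}{M(A,A')},$$
where $A,A'$ are independent with law $P_i$.

Let $\ell^*$ be the least $\ell\ge0$ such that no coordinate of $A$ or $A'$ is $2^{-\ell}$-bad for the corresponding coordinate of $y_i$. It is finite because distinct counts have distinct positions. Every element in the cube of $i$ at level $\ell^*$ is counted in $M(A,A')$, so $M(A,A')\ge n_{\ell^*}(i)$. We claim that
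$$b\,\mathbb E\big[(g_b(A_j)-g_b(A'_j))^2;\ \ell^*=\ell\big]\le4b\,\mathbb E\big[g_b(A_j)^2;\ \ell^*=\ell\big]=O(v_b2^{-(d+1)\ell}).$$
The first step uses the symmetry between $A$ and $A'$. For $\ell=0$ the second step is immediate from Lemma 4. For $\ell\ge1$, one of the $2d$ coordinates is $2^{1-\ell}$-bad. If that coordinate is $A_j$, use the last bound of Lemma 4. Any other coordinate is independent of $A_j$, and we multiply the first two bounds. This proves the claim, and so
$$y_{ij}\,h(Q_y,Q_{y-e_{ij}})^2\le O(1)\sum_{\ell\ge0}2^{-(d+1)\ell}\,\frac{v_{y_{ij}}}{n_\ell(i)}.$$

*Summing over elements.* Within one cube of level $\ell$, the terms $v_{y_{ij}}/n_\ell(i)$ add up to at most the largest $v_{y_{ij}}$ in that cube. Each unit cube contains $2^{d\ell}$ cubes of level $\ell$, and $\sum_\ell2^{-(d+1)\ell}2^{d\ell}=2$. Up to a constant, it remains to sum the largest $v_{y_{ij}}$ over the occupied unit cubes.

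Summing along direction $j$ gives at most $\Lambda$. In each other direction at most $1+x(|y|)$ unit intervals are occupied, and $x(|y|)\le(1+\log(1+|y|))/\delta$. Therefore
$$\sum_iy_{ij}\,h(Q_y,Q_{y-e_{ij}})^2=O\!\left(\Lambda\Big(\frac{1+\log(1+|y|)}{\delta}\Big)^{d-1}\right).$$
Insert this in (3), and use Lemma 5 and $|Y|\sim\mathrm{Poi}(dk)$. This proves the first assertion. The second follows because $\log L\le1/\delta$ for $d=1$, and $\log L=O(1/\delta+\log\log k)$ for $d\ge2$. □

## 6 Step 2: The Decoupling Theorem

A *pilot set* for $p$ is the set $H$ of elements seen in a Poisson $\tau$-sample of $p$. It contains each $i$ independently with probability $\mu(p(i))$. Put $\kappa=\sigma t$, so that $\tau+\kappa=t$.

Draw a Poisson $\kappa$-sample $X$ of $p$, independently of $H$. Let $F_p^{\rm in}$ and $F_p^{\rm out}$ be the fingerprints of its parts inside and outside $H$. The mean of $F_p^{\rm out}(a)$ is
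$$m_p(a)=\sum_ie^{-\tau|p(i)|}\,\mathrm{poi}(a;\kappa p(i))=\sigma^{|a|}f_p(a).$$

**Theorem 5 (Decoupling).** *For every tuple $p$, the law of $(F_p^{\rm in},F_p^{\rm out})$ is within total variation distance $O(\sqrt\sigma)$ of the product of the law of $F_p^{\rm in}$ with $\mathrm{Poi}(m_p)$.*

We use the following result, which extends from finitely to countably many columns by taking limits.

**Roos's Theorem [16].** *Suppose each row $i$ independently selects at most one column, choosing $a$ with probability $\rho(i,a)$. Let $\lambda(a)=\sum_i\rho(i,a)$. The total variation distance between the vector of column counts and $\mathrm{Poi}(\lambda)$ is at most an absolute constant times $\sum_a\sum_i\rho(i,a)^2/\lambda(a)$. In particular it is $O(\sum_a\max_i\rho(i,a))$.*

*Proof of Theorem 5.* Let $W_i=X_i$ for $i\in H$ and $W_i=0$ otherwise. Condition on $W$, which determines $F_p^{\rm in}$. The elements remain independent. An element with $W_i\ne0$ contributes nothing to $F_p^{\rm out}$. An element with $W_i=0$ contributes to entry $a\ne0$ with probability
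$$\rho(i,a)=\frac{e^{-\tau|p(i)|}\,\mathrm{poi}(a;\kappa p(i))}{\Pr[W_i=0]}\le\Big(\frac\kappa\tau\Big)^{|a|}\mathrm{poi}(a;\tau p(i))\le(2\sigma)^{|a|},$$
where we used $\Pr[W_i=0]\ge e^{-\kappa|p(i)|}$. By Roos's Theorem, the conditional law of $F_p^{\rm out}$ is within $O(\sigma)$ of $\mathrm{Poi}(\lambda)$, where $\lambda(a)=\sum_{i:W_i=0}\rho(i,a)$.

As a function of $W$, the quantity $\lambda(a)$ is a sum of independent terms in $[0,(2\sigma)^{|a|}]$, with mean $m_p(a)$. Its variance is thus at most $(2\sigma)^{|a|}m_p(a)$. By (2), $\mathbb E\|\sqrt\lambda-\sqrt{m_p}\|_2^2=O(\sigma)$. Now apply (1) and average over $W$. □

We also need to compare the parts inside the pilot sets. For two lists of vectors, let $\mathrm{dist}$ be the least total $L_1$ cost of a bijection between them, after padding both with zero vectors as desired. It satisfies the triangle inequality. Only the shorter list needs padding, since matching $x$ with $y$ costs no more than matching both with zero.

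**Lemma 6.** *Suppose $\tau\ge(\sigma\delta)^{-(3d+5)}$ and $\sum_i|\varphi(p(i))-\varphi(q(i))|\le2\sigma\delta$. Then independent pilot sets $H_p,H_q$ for $p,q$ satisfy $\mathbb E\,\mathrm{dist}(p|_{H_p},q|_{H_q})=O(\sigma\delta)$.*

The proof is in the appendix.

## 7 Step 3: The Canonical Testing Theorems

Below, $c$ and $C$ are positive constants depending only on $d$, chosen after $\sigma$. We begin with the precise form of Theorem 1.

**Theorem 6 (Canonical Testing under Relative Continuity).**

*(a) On a good run with input $q$, there is no candidate $p$ for which $N_\delta(p)$ can be separated from $N_\delta(q)$ with $ck/L$ samples.*

*(b) (Local form.) Suppose that for each $p\in\mathcal A$ and $q\in\mathcal B$, some tester separates $N_\delta(p)$ from $N_\delta(q)$ with $ck/L$ samples. Then the Canonical Tester separates $\mathcal A$ from $\mathcal B$.*

*(c) Let $\pi$ be symmetric and $(\epsilon,\delta)$-relatively-continuous. If the Canonical Tester fails to separate $\pi>\pi_1$ from $\pi<\pi_0$, then no tester separates $\pi>\pi_1-\epsilon$ from $\pi<\pi_0+\epsilon$ with $ck/L$ samples.*

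*Proof.* Given the rates $u_{ij}$, a blurred subsample of a Poisson $k$-sample of $p$ is a Poisson $\theta k$-sample of the array $w_j(i)=(u_{ij}/\theta)p_j(i)$. The multipliers lie in $[1-\delta/2,1]\subseteq[e^{-\delta},1]$. So $w$ is admissible and its normalization lies in $N_\delta(p)$. Thus $\bar Q_p$ is a mixture of laws $D_w^{\theta k}$ for such $w$, and likewise for $q$.

If the two neighborhoods could be separated with $c_{0.1}\theta k$ samples, Lemma 2 would give $\mathrm{TV}(\bar Q_p,\bar Q_q)\ge0.8$. But $p$ and $q$ both meet Constraint 1, so this distance is at most $0.2$. This proves (a).

For (b), consider a good run. If $q\in\mathcal A$, the tester accepts because $q$ is a candidate. If $q\in\mathcal B$, then by (a) no member of $\mathcal A$ is a candidate, and the tester rejects.

For (c), a tester for the moved thresholds separates $N_\delta(p)$ from $N_\delta(q)$ whenever $\pi(p)>\pi_1$ and $\pi(q)<\pi_0$. Apply (b). □

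Next is the precise form of Theorem 2. Write $\mathcal B^{+\delta}$ for the set of tuples within $L_1$ distance $\delta$ of a member of $\mathcal B$.

**Theorem 7 (Canonical Testing without Continuity).** *Let $\mathcal A,\mathcal B$ be symmetric and let $k\ge C\delta^{-(3d+7)}$. If some tester separates $\mathcal A$ from $\mathcal B^{+\delta}$ with $c\delta^2k$ samples, then the Canonical Tester separates $\mathcal A$ from $\mathcal B$.*

*Proof.* It suffices to show that a good run with $q\in\mathcal B$ has no candidate $p\in\mathcal A$. Suppose it has one. Apply Lemma 2 to $\mathcal A$ and $\mathcal B^{+\delta}$, with $\kappa=\sigma^4\delta^2k$ and $\gamma=10^{-5}$, to obtain $T$. Draw independent pilot sets $H_p,H_q$. Let $w$ be the list consisting of $p(i)$ for $i\in H_p$ and $q(i)$ for $i\notin H_q$. Put $D=\mathbb E\,D_w^\kappa$.

The law $D$ is that of the sum of independent copies of $F_p^{\rm in}$ and $F_q^{\rm out}$. By Constraint 2, $\|\sqrt{m_p}-\sqrt{m_q}\|_2=O(\sqrt\sigma)$. Theorem 5 for $p$ and for $q$, together with (1), gives $\mathrm{TV}(D,D_p^\kappa)=O(\sqrt\sigma)$. Hence
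$$\mathbb E_D[1-T]\le10^{-5}+O(\sqrt\sigma).\tag{4}$$

By Constraint 4 and goodness, $\#H_p\le Z\le\#H_q$ with probability at least $10^{-4}$. By Constraint 3 and the bound on $k$, Lemma 6 applies. So $\mathrm{dist}(p|_{H_p},q|_{H_q})\le\delta/2$ except with probability $O(\sigma)$. For small $\sigma$, both events hold with probability at least $5\cdot10^{-5}$.

When they do, pad $p|_{H_p}$ with zeros and place it on the elements of $H_q$ by an optimal matching. This realizes $w$ as an array on $[n]$ with $|w-q|\le\delta/2$. The array is admissible, and normalizing moves it by at most another $\delta/2$. Its normalization therefore lies in $\mathcal B^{+\delta}$. It follows that $\mathbb E_D[1-T]\ge5\cdot10^{-5}(1-\gamma)$, which contradicts (4) for small $\sigma$. □

**Weakly-Continuous Properties and Standard Testing.** Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous, and take $\mathcal A=\{\pi>\pi_1\}$ and $\mathcal B=\{\pi<\pi_0\}$. Then $\mathcal B^{+\delta}\subseteq\{\pi<\pi_0+\epsilon\}$. Theorem 7 gives the conclusion of [19, Theorem 7] for our tester, with loss $O(1/\delta^2)$ and with only one threshold moved.

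Similarly, suppose membership in a symmetric set can be tested at distance $\eta-\delta$ with $s$ samples. Then the Canonical Tester tests it at distance $\eta$ with $O(s/\delta^2+\delta^{-(3d+7)})$ samples. At constant distance it therefore matches the optimal bounds $O(\sqrt n)$ for uniformity [8, 14] and $O(n^{2/3})$ for equality of two distributions [5].

**Estimation and the Rényi Entropies.**

**Corollary 1.** *On a good run, every candidate $p$ satisfies $|\pi(p)-\pi(q)|\le4\epsilon$. This holds simultaneously for all $\epsilon$ and all symmetric $(\epsilon,\delta)$-relatively-continuous $\pi$ that can be estimated to within $\epsilon$, with probability $\frac23$, from $ck/L$ samples.*

*Proof.* Otherwise the values of $\pi$ on $N_\delta(p)$ and on $N_\delta(q)$ are separated by a gap of more than $2\epsilon$. Thresholding the estimator would then contradict Theorem 6(a). □

The Rényi entropy $\frac1{1-\alpha}\log\sum_ip(i)^\alpha$ is $\big(\frac{\alpha\delta}{|1-\alpha|},\delta\big)$-relatively-continuous. Min-entropy is $(\delta,\delta)$-relatively-continuous, and support size is $(0,\delta)$-relatively-continuous. So, at constant accuracy, one estimate of the distribution is optimal up to constant factors in samples and error for all orders bounded away from 1.

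**The Loss for Several Distributions.** The following lemma proves Theorem 3. It shows that Theorem 6(b) fails with $o(\log^{d-1}k)$ in place of $L$, for any $\delta\le1$ and whatever tester replaces ours.

**Lemma 7.** *Let $d\ge2$. For all large $s$ there are a domain and symmetric sets $\mathcal A,\mathcal B$ with the following properties. For each $p\in\mathcal A$ and $q\in\mathcal B$, the sets $N_1(p)$ and $N_1(q)$ can be separated with $s$ samples. Separating $\mathcal A$ from $\mathcal B$ requires $\Omega(s\log^{d-1}s)$ samples.*

*Proof.* Let $\ell=\lfloor(\log s)/20\rfloor$ and $R=\ell^{d-1}$. The domain is $[\ell]^{d-1}\cup\{*\}$. For $S\subseteq[\ell]^{d-1}$, define $p^S$ on $[\ell]^{d-1}$ by
$$p_j^S(i)=\frac{e^{-4i_j}}R\quad(j<d),\qquad p_d^S(i)=\frac{100}{sR}\,\mathbf 1[i\in S],$$
and put the remaining mass of each distribution on $*$. Random choice and a Chernoff bound give a family $\mathcal S$ of $2^{\Omega(R)}$ sets with $\#(S\setminus S')\ge R/8$ for all distinct $S,S'\in\mathcal S$.

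We first separate $N_1(p^S)$ from $N_1(p^{S'})$. All frequencies in the first $d-1$ distributions are at least $s^{-1/4}$. With probability $1-o(1)$, then, $s$ samples estimate all of them within a factor $e^{1/2}$. The estimates are within a factor $e^{3/2}$ of the unperturbed values, and distinct unperturbed values differ by a factor greater than $e^3$. This recovers the original name of every element. Accept if some sample from the last distribution lies in $S\setminus S'$. That set has mass at least $100/(8es)$ in one case and zero in the other, so the test succeeds.

Now take $\lfloor\eta sR\rfloor$ samples from $p^S$, for a small constant $\eta$. The counts of the last distribution on $[\ell]^{d-1}$ are a sufficient statistic for $S$. By Markov's inequality, they total at most $J=\lfloor1000\eta R\rfloor$ with probability at least $0.9$. The number of count vectors with total at most $J$ is $\binom{R+J}{J}$, which is at most $\#\mathcal S-2$ for small $\eta$.

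Associate with each $S$ the vector of probabilities of these count vectors. Radon's theorem [13] says that $m+2$ or more points of $\mathbb R^m$ can be split into two classes whose convex hulls meet. So $\mathcal S$ splits into two classes having mixtures that agree on all these count vectors. These mixtures are within total variation distance $0.1$. Let $\mathcal A$ and $\mathcal B$ consist of the relabelings of the tuples in the two classes. No tester separates them with $\lfloor\eta sR\rfloor$ samples. □

## APPENDIX

### Appendix to Section 3

*Proof of Lemma 1.* We show that each of the five conditions on $q$ fails with probability at most $0.01$.

For Constraint 1, use Theorem 4 and Markov's inequality, with $\sigma$ small.

For Constraint 2, each $F(a)$ is a sum of independent indicators, so its variance is at most its mean $f_q(a)$. By (2), the left side has mean at most $\sum_{a\ne0}\sigma^{|a|}=(1-\sigma)^{-d}-1\le2d\sigma$. Apply Markov's inequality.

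For Constraint 3, the derivative of $\varphi$ at $x$ has $L_1$ operator norm at most $\mu(x)+\tau|x|e^{-\tau|x|}\le2\mu(x)$. Since $\mu$ is $\tau$-Lipschitz,
$$|\varphi(x)-\varphi(y)|\le2\big(\mu(y)+\tau|x-y|\big)|x-y|.$$
Take $x=Y_i/k$ and $y=q(i)$. Then $\mathbb E|x-y|^2\le d|y|/k$ and $\mu(y)\le\sqrt{\tau|y|}$, so the right side has mean $O(|y|\sqrt{\tau/k})$. The sum over $i$ has mean $O(\sigma^{3/2}\delta)$, and exceeds $\sigma\delta$ with probability $O(\sqrt\sigma)$.

The remaining two conditions say that $Z$ does not fall in a lower or upper tail of its own law having mass less than $0.01$. Each fails with probability at most $0.01$. □

### Appendix to Section 4

*Proof of Lemma 2.* The given tester must use at least one sample, so $\kappa\ge1/c_\gamma$. For small $c_\gamma$, majority voting yields a tester with error at most $\gamma/2$ that uses at most $\kappa/4$ samples.

Given a fingerprint, assign uniformly random distinct names from $[n]$ to its elements. Put the samples of each distribution in random order, and run the amplified tester on initial segments. Let $T$ be the acceptance probability. Set $T=0$ if there are too few samples or more than $n$ elements.

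Under $D_w^\kappa$, conditioned on the $d$ sample sizes, this procedure supplies independent samples from a uniformly random relabeling of the normalization of $w$. By symmetry of $\mathcal A$ and $\mathcal B$, the error is at most $\gamma/2$ when there are enough samples. Each sample size is Poisson with mean at least $\kappa/2$. By Chebyshev's inequality, some size is below $\kappa/4$ with probability at most $8d/\kappa\le8dc_\gamma\le\gamma/2$. □

### Appendix to Section 5

*Proof of Lemma 4.* Let $\zeta$ be the density of $u$, and let $A\sim\mathrm{Bin}(b,u)$ given $u$. For $b\ge1$, the binomial probabilities satisfy
$$\mathrm{Bin}(a;b-1,u)-\mathrm{Bin}(a;b,u)=\frac{bu-a}{b(1-u)}\,\mathrm{Bin}(a;b,u)=-\frac ub\,\partial_u\mathrm{Bin}(a;b,u).$$
Integrate against $\zeta$. For the last form, integrate by parts, noting that $\zeta$ vanishes at both endpoints. This gives two expressions:
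$$g_b(a)=\mathbb E\Big[\frac{bu-A}{b(1-u)}\,\Big|\,A=a\Big]=\frac1b\,\mathbb E\Big[1+\frac{u\zeta'(u)}{\zeta(u)}\,\Big|\,A=a\Big].\tag{5}$$

Standard binomial moment bounds give $\|A-bu\|_r=O(1+\sqrt{\theta b})$ and $\|A-bu\|_2^2\le\theta b$. Also
$$\Big|\frac{u\zeta'(u)}{\zeta(u)}\Big|\le\frac{2r}\delta\Big(\frac1V+\frac1{1-V}\Big),$$
which has $L_r$ norm $O(1/\delta)$ by the choice of density for $V$. Applying Jensen's inequality to both expressions in (5) yields
$$\|g_b(A)\|_r=O(\Delta_b),\qquad b\,\mathbb E\,g_b(A)^2=O(v_b).\tag{6}$$
This proves the second bound of the lemma.

*The probability of a bad value.* Let $b\ge0$, and let $I$ be the interval of counts $b'$ with $|x(b')-x(b)|\le R$. Put
$$\Gamma(a)=\sum_{l:\ l-1,\,l\in I}\big|K_{l-1}(a)^{1/r}-K_l(a)^{1/r}\big|.$$
We have $|z^{1/r}-1|\le|z-1|$ for $z\ge0$, and the support of $K_{l-1}$ lies in that of $K_l$. So by (6), the $l$th term has $\ell_r$ norm $O(\Delta_l)$ as a function of $a$. These $\Delta_l$ sum to at most $2R$. Minkowski's inequality gives $\sum_a\Gamma(a)^r=O(R^r)$. If $a$ is $R$-bad, then $\Gamma(a)\ge(1-2^{-1/r})K_b(a)^{1/r}$. Hence the bad values have $K_b$-probability $O(R^r)$.

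*The last bound, when $\theta b\ge1$.* Here $b\Delta_b^2\le4v_b$. Since $r\ge4$, Cauchy–Schwarz and (6) give
$$b\,\mathbb E[g_b(A)^2;\text{ bad}]\le b\,\|g_b(A)\|_4^2\,\Pr[\text{bad}]^{1/2}=O(v_bR^{d+1}).$$

*The last bound, when $\theta b<1$.* Here $v_b=\theta$. By (6) we may assume $R\le\frac14$. Let $b'\in I$, and recall that $\Delta_l\ge1/l$.

If $b'>b$, then $(b'-b)/b'\le R$, so $b'-b\le b/3$. Therefore $K_{b'}(a)\ge(1-\theta)^{b'-b}K_b(a)\ge\frac23K_b(a)$.

If $b'<b$ and $aR\le\frac12$, then
$$K_{b'}(a)\ge K_b(a)\prod_{l=b'+1}^b\Big(1-\frac al\Big)\ge(1-aR)K_b(a)\ge\tfrac12K_b(a).$$

So every bad value satisfies $a>1/(2R)$. For such $a$, the first expression in (5) gives $|g_b(a)|\le4a/b$. When $\theta b<1$, each fixed positive integer moment of $A$ is $O(\theta b)$. Hence
$$b\,\mathbb E[g_b(A)^2;\text{ bad}]\le\frac{16}b\,(2R)^{d+1}\,\mathbb E\,A^{d+3}=O(\theta R^{d+1}).\qquad\square$$

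*Proof of Lemma 5.* Let $b_0=\lceil1/(\theta\delta^2)\rceil$. From $\Delta_l\le1/l+\sqrt{\theta/l}$ we get
$$x(b_0)\le1+\log b_0+2\sqrt{\theta b_0}=O\Big(\log\frac1\theta+\frac1\delta\Big).$$
Each term of $\Lambda$ with $z\le x(b_0)$ is at most $\theta$.

If $x(b)\ge z>x(b_0)$, then $\Delta_l\le1/(\delta l)$ gives $z-x(b_0)\le\delta^{-1}\log(b/b_0)$. Hence
$$v_b\le\frac1{\delta^2b}\le\theta e^{-\delta(z-x(b_0))}.$$
These terms sum to $O(\theta/\delta)$. □

### Appendix to Section 6

*Proof of Lemma 6.* Let $H'$ be another pilot set for $q$, independent of $H_q$. Couple it with $H_p$ by using one uniform random number per element for both sets.

*From $H_p$ to $H'$.* Match each element with itself if it is in both sets, and with zero if it is in just one. Write $\{p(i),q(i)\}=\{x,y\}$ with $|x|\ge|y|$. The expected cost of $i$ is
$$\mu(y)|x-y|+(\mu(x)-\mu(y))|x|.$$
The second term is at most $|\varphi(x)|-|\varphi(y)|\le|\varphi(x)-\varphi(y)|$. The first is at most $2|\varphi(x)-\varphi(y)|$, because
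$$\mu(y)(x-y)=\varphi(x)-\varphi(y)-(\mu(x)-\mu(y))x.$$
Summing over $i$ gives $\mathbb E\,\mathrm{dist}(p|_{H_p},q|_{H'})\le6\sigma\delta$.

*From $H'$ to $H_q$.* Put $\eta=\sigma\delta$, and recall that $\sum_i|q(i)|=d$. We treat three ranges.

- Elements with $\tau|q(i)|<\eta$ enter a pilot set with probability at most $\eta$. Matching them with zero has expected cost at most $2d\eta$.
- Elements with $\tau|q(i)|>1/\eta$ are missed with probability at most $e^{-1/\eta}\le\eta$. Matching them with themselves when possible, and with zero otherwise, has expected cost at most $2d\eta$.
- At most $d\tau/\eta$ elements remain. Their vectors $\tau q(i)$ lie in $O(\eta^{-3d})$ grid cubes of side $\eta^2$. Within each cube, match as many members of $H'$ with members of $H_q$ as possible. Each pair costs at most $d\eta^2/\tau$, for a total of $O(\eta)$.

In a cube holding $N$ elements, the number left unmatched is the absolute difference of two independent, identically distributed sums of $N$ independent indicators. Its mean is at most $\sqrt N$. Matching such an element with zero costs at most $1/(\eta\tau)$. By Cauchy–Schwarz over the cubes, the expected total is
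$$O\Big(\frac1{\eta\tau}\sqrt{\eta^{-3d}\cdot\frac\tau\eta}\Big)=O(\eta),$$
since $\tau\ge\eta^{-(3d+5)}$. The triangle inequality for $\mathrm{dist}$ completes the proof. □
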